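# The size of linear programs for distribution function estimation under stochastic ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deride, Royset and Urrea estimate a cumulative distribution function (cdf) of $m$ variables by minimizing a hypo-distance to one cdf over a ball centered at another. They use linear programs on a mesh, which have order $\varepsilon^{-m}$ constraints at resolution $\varepsilon$. We determine how many constraints are needed. For every $m\ge2$, the smallest linear program that takes the data on its right-hand side and solves the problem over all cdfs to accuracy $\varepsilon$ has size $\varepsilon^{-\max\{2,m/2\}-o(1)}$. Thus the mesh is optimal in the plane, dimensions three and four have the same exponent as the plane, and in higher dimensions the optimal size is the square root of the number of mesh points. The upper bound requires no regularity, and the lower bound requires no complexity hypothesis. For distributions on $n$ given scenarios and $m\ge3$, we also show that the ambiguity set has an exact formulation of size $O(n^{m/2})$, which is optimal up to a constant factor.

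**Keywords:** hypo-distance, cumulative distribution functions, stochastic ambiguity, extended formulations, nonnegative rank.

## 1 Introduction

Suppose that two sources of information supply cdfs $F_0$ and $G_0$ on $S=[0,1]^m$. Deride, Royset and Urrea [7], building on [16], combine them by seeking the cdf nearest to $F_0$ within an ambiguity set around $G_0$. With $\hat d$ denoting their surrogate for the hypo-distance, the optimal value is
$$V(\delta)=\min\{\hat d(F,F_0)\mid F\text{ is a cdf on }S,\ \hat d(F,G_0)\le\delta\}.$$
Their algorithm performs a binary search on this value. Each step tests the feasibility of a linear system whose unknowns describe an epi-spline on a mesh. The system has order $\varepsilon^{-m}$ rows at mesh size $\varepsilon$, and the experiments in [7] are confined to $m=2$.

We ask whether this growth is forced by the problem. It may appear so, since the cdfs on a grid with $N^m$ points form a simplex with $N^m$ facets. These facets express the distribution condition, which requires every rectangle to have nonnegative mass. The convergence theory of [7] omits that condition, but doing so can change the optimal value (Example 1).

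Put $\kappa=\max\{2,m/2\}$. We prove three results.

* A linear system with $\varepsilon^{-\kappa-o(1)}$ rows performs the feasibility test to accuracy $\varepsilon$, with the distribution condition and for arbitrary $F_0,G_0$ (Theorem 2).
* Every such system has $\Omega(\varepsilon^{-\kappa})$ rows, over a wide range of radii (Theorem 3).
* On $n$ given scenarios, the smallest exact formulation of the ambiguity set has worst-case size $\Theta(n^{m/2})$ for $m\ge3$ (Theorem 4).

The closest earlier work evaluates the distance between two *known* distributions. Overmars and Yap [14] and Chan [3] developed partitions that handle $n$ boxes in time about $n^{m/2}$. Using Chan's algorithm, Jacobs, Namjoo and Phillips [8] approximate the Kolmogorov distance in time $\varepsilon^{-2}+\varepsilon^{-m/2}$ up to logarithms, the first term being the sample size. These partitions are built from the input. In the estimation problem one distribution is the decision variable and its support is free, so a single system must accommodate all the partitions at once.

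We achieve this by replacing indicators of boxes with polynomial fingerprints, and by lowering their precision as the partition becomes finer. Hashing dyadic intervals is standard in sketching [6], and [13] uses linear sketches of univariate cdfs in distributionally robust search. The additional task here is to certify, with few linear inequalities, that a sketch comes approximately from a probability measure. Our certificates use locally consistent marginals, in the spirit of Sherali and Adams [17] and of no-signaling proofs [9].

Ambiguity sets based on the Kolmogorov distance appear, for example, in [11]. The study of lower bounds for linear formulations begins with Yannakakis [18] and is extended to approximations in [2]. Ours use the entropy method of [4] and [10, Sect. 7].

Section 2 collects the tools. Section 3 defines the linear schemes and proves the size bounds. Section 4 gives two examples.

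## 2 Preliminaries

The dimension $m\ge2$ is fixed, and implied constants depend only on $m$. Vector inequalities are componentwise, $\mathbf 1=(1,\dots,1)$, and $[x]$ is the unit mass at $x$. For a finite signed measure $\sigma$, write $F_\sigma(z)=\sigma\{x\mid x\le z\}$.

### 2.1 Metric on the set of cdfs

We view all cdfs as functions on $\mathbb R^m$ and set
$$\hat d(F,G)=\min\{t\ge0\mid F(y-t\mathbf 1)-t\le G(y)\le F(y+t\mathbf 1)+t\ \text{ for all }y\}. \tag{1}$$
This is the multivariate Lévy metric. For cdfs on $S$ it equals the hat-distance of [7] with any truncation radius $\rho\ge1$. It metrizes weak convergence, so the minimum defining $V$ is attained.

**Proposition 1 (Projection).** *Let $F$ be a cdf on $S$ and $H'$ the cdf of a random vector. If $H$ is the cdf of its coordinatewise projection onto $S$, then $\hat d(H,F)\le\hat d(H',F)$.*

*Proof.* Let $t=\hat d(H',F)$. If $y\not\ge0$, then $H(y)=F(y-t\mathbf 1)=0$. Otherwise $H(y)=H'(\tilde y)$, where $\tilde y$ replaces each coordinate $y_i\ge1$ by $+\infty$. Now use $F(\tilde y-t\mathbf 1)\ge F(y-t\mathbf 1)$ and $F(\tilde y+t\mathbf 1)=F(y+t\mathbf 1)$. ∎

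The following instances will be used in the lower bounds.

**Proposition 2 (Lattice instances).** *Let $\eta,\delta\ge0$ with $D=\eta+\delta\in(0,1/2]$, and let $q$ be a positive integer with $4q\varepsilon<1$. Identify $\Gamma=\{0,\dots,q\}^m$ with a subset of $S$ through $z\mapsto z/(2q)$. For probability measures $\mu,\nu$ on $\Gamma$, let $F_0=F_\mu$ and $G_0=F_\nu(\cdot-D\mathbf 1)$.*

*(i) If $\|F_\mu-F_\nu\|_\infty\le D$, then $V(\delta)\le\eta$.*

*(ii) If $V(\delta+\varepsilon)\le\eta+\varepsilon$, then $F_\mu-F_\nu\le D+2\varepsilon$ on $\Gamma$.*

*Proof.* For (i), take $H(y)=D^{-1}(\delta F_\mu+\eta F_\nu)(y-\eta\mathbf 1)$. Then $|H(y)-F_0(y-\eta\mathbf 1)|\le\eta$ and $|H(y)-G_0(y+\delta\mathbf 1)|\le\delta$. By monotonicity, $\hat d(H,F_0)\le\eta$ and $\hat d(H,G_0)\le\delta$.

For (ii), the triangle inequality gives $\hat d(F_0,G_0)\le D+2\varepsilon$. Hence $F_\mu(y)\le F_\nu(y+2\varepsilon\mathbf 1)+D+2\varepsilon$, and $2\varepsilon$ is less than the lattice spacing. ∎

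### 2.2 Box partitions

Let $K$ be an integer, sufficiently large in terms of $m$, and put
$$\ell=K^4,\qquad N=2^\ell,\qquad M=mK,\qquad X=\{0,\dots,N-1\}^m .$$
Write each coordinate of $z\in X$ with $\ell$ bits, most significant first. Cut the resulting string into $M$ *words* $z^1,\dots,z^M$ from $\Sigma=\{0,1\}^{K^3}$. Bitwise addition modulo two is denoted by $\oplus$.

**Definition 1 (Dyadic boxes).** A *shape* $J$ is a set of bit positions consisting of an initial segment from each coordinate. The string $z_J$ is obtained from $z$ by setting all other bits to zero. A *dyadic box* is a nonempty set $B=\{z\mid z_J=c\}$; it is a product of dyadic intervals $B_i$. A *box combination* is a formal sum $w=\sum_Bw_B[B]$ of dyadic boxes. We write
$$\|w\|=\sum_B|w_B|,\qquad f_w=\sum_Bw_B1_B,\qquad w^C=\sum_{B\cap C\ne\emptyset}w_B[B\cap C],$$
where $C$ is a dyadic box.

There are $(\ell+1)^m$ shapes. Set
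$$\theta=2^{-K^3},\qquad \tau=\frac{\theta}{6m\ell},\qquad L=(3m^2\ell)^m\tau^{-m/2}=2^{mK^3/2+O(\log K)}.$$
The next result splits a nonnegative function, cell by cell, into nonnegative univariate parts and a small nonnegative remainder. The partition is a weighted version of that in [14].

**Proposition 3 (Decomposition).** *Let $\|w\|\le1$ and $f_w\ge0$. By repeatedly halving boxes, one can partition $X$ into at most $L$ dyadic boxes $C$, for each of which*
$$w^C=w^{C,0}+w^{C,1}+\dots+w^{C,m}.$$
*Every $w^{C,i}$ uses only sub-boxes of $C$ and satisfies $f_{w^{C,i}}\ge0$. For $i\ge1$, its boxes differ from $C$ only in coordinate $i$. Moreover, $\|w^{C,0}\|\le\theta$ and $\sum_{i\ge1}\|w^{C,i}\|\le4m$.*

*Proof.* Give $B$ the weight $|w_B|$, and say that $B$ *cuts* $C$ in coordinate $i$ if $B_i\subsetneq C_i$.

We subdivide the coordinates in order. Given $C_1,\dots,C_{i-1}$, start with the full interval in coordinate $i$. Halve an interval $I$ whenever one of the following holds:

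* the boxes with $B_i\subsetneq I$ have total weight above $\sqrt\tau$;
* those among them that also cut an earlier coordinate have total weight above $\tau/m$.

The boxes cutting an earlier coordinate have total weight at most $m\sqrt\tau$. At each of the $\ell$ possible lengths, therefore, at most $(1+m^2)/\sqrt\tau$ intervals are halved. This produces at most $3m^2\ell/\sqrt\tau$ intervals, and at most $L$ cells in the end. The boxes cutting a given final cell in two or more coordinates have total weight at most $\tau$.

Fix a cell $C$. Write $w^C=a^0+a^1+\dots+a^m$, where $\|a^0\|\le\tau$, $\sum_i\|a^i\|\le1$, and the boxes of $a^i$, $i\ge1$, differ from $C$ only in coordinate $i$. On $C$, put $g_0=f_w$ and define successively
$$\psi_i(t)=\min\{g_{i-1}(z)\mid z\in C,\ z_i=t\},\qquad g_i(z)=g_{i-1}(z)-\psi_i(z_i).$$
Then $0\le\psi_i\le1$ and $\min_Cg_m=0$.

Let $\phi_i=\psi_i-f_{a^i}$, viewed as a function on $C_i$, so $|\phi_i|\le2$. The function $g_{i-1}-f_{a^i}-f_{a^0}$ does not depend on $z_i$. Consequently
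$$|\phi_i(t+1)-\phi_i(t)|\le\sum_B|a^0_B|\,|1_{B_i}(t+1)-1_{B_i}(t)|,$$
and $\phi_i$ has total variation at most $2\tau$. Each proper final segment of $C_i$ is a disjoint union of at most $\ell$ dyadic intervals. Thus $\phi_i(z_i)1_C(z)$ is represented by a combination $c_i[C]+b^i$ of boxes differing from $C$ only in coordinate $i$, with $c_i=\phi_i(\min C_i)$ and $\|b^i\|\le2\ell\tau$. Define
$$w^{C,i}=a^i+c_i[C]+b^i,\qquad w^{C,0}=a^0-\sum_{i\ge1}(c_i[C]+b^i).$$
On $C$ these represent $\psi_i$ and $g_m$, respectively. Evaluating at a zero of $g_m$ gives $|\sum_ic_i|\le(2m+1)\tau$. Hence
$$\|w^{C,0}\|\le(2m+2+2m\ell)\tau\le\theta,\qquad \sum_{i\ge1}\|w^{C,i}\|\le1+2m+2m\ell\tau\le4m.\qquad∎$$

The cells depend on $w$. We next construct a fixed family of sets that can label the cells of any such partition.

**Proposition 4 (Labels).** *There is a list of $R=2^{O(K\log K)}$ partitions of $X$, each with at most $L$ parts, with the following properties. Each partition consists of the level sets of a map of the form $z\mapsto(\varphi_1(z^1),\dots,\varphi_M(z^M))$. Call a part, tagged by the index of its partition, a label. Then any collection of at most $L$ distinct dyadic boxes $C$ can be assigned distinct labels $T_C\supset C$.*

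*Proof.* We begin with the usual random construction of concentrators [15]. For each power of two $d\le|\Sigma|$, choose $\ell$ independent uniformly random maps $\varphi_{d,i}:\Sigma\to\{1,\dots,d\}$. Call the pairs $(i,\varphi_{d,i}(\zeta))$ the neighbors of the word $\zeta$.

Fix $a\le d$ words and a set of $a$ pairs, of which $a_i$ have first entry $i$. The probability that the set contains all neighbors of these words is
$$\prod_i(a_i/d)^a\le\big(a/(\ell d)\big)^{\ell a}\le\ell^{-\ell a}.$$
For large $K$ we have $\sum_{a\ge1}(\ell|\Sigma|^2\ell^{-\ell})^a<1$. By Hall's theorem, the maps can be fixed so that any $d$ or fewer words can be matched to distinct neighbors.

List the partitions defined by $z\mapsto(\varphi_{d_u,i_u}((z_J)^u))_{u=1}^M$, over all shapes $J$, indices $i_u$, and powers of two $d_u\le|\Sigma|$ with $\prod_ud_u\le L$. There are at most $(\ell+1)^m((K^3+1)\ell)^M$ of them.

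Treat the given boxes one shape at a time. Arrange their strings $c$ in a tree, branching on one word at each level. Rank the children of each node by decreasing number of leaves. A child of rank $t$ has at most a fraction $1/t$ of its parent's leaves, so the product of the ranks along any path is at most $L$.

Give a child of rank $t$ the number $d=2^{\lfloor\log_2t\rfloor}$. At most $d$ siblings receive this number, and we match their words to distinct neighbors. Siblings now carry distinct triples $(d,i,\text{value})$. The triples along the path to $c$ specify a label containing its box, and different paths give different labels. ∎

### 2.3 Fingerprints of boxes

Let $\mathbb F$ be the field with $2^K$ elements. Regard a word $\zeta$ as the coefficient list of a polynomial $\zeta(\cdot)$ over $\mathbb F$ of degree less than $K^3$.

**Definition 2 (Fingerprint).** For a *seed* $\alpha=(\alpha_0,\dots,\alpha_K)\in\mathbb F^{K+1}$, define $h_\alpha:X\to\mathbb F^K$ by
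$$h_{\alpha,t}(y)=\sum_{k=0}^{t-1}\sum_{u=1}^My^u(\alpha_k)\,\alpha_t^{\,kM+u},\qquad t=1,\dots,K.$$
For $B=\{z\mid z_J=c\}$ and a uniformly random seed, put
$$e_B(z)=\mathbb P_\alpha\big[h_\alpha(z_J\oplus c)=0\big].$$

The map $h_\alpha$ is additive, so this event is $h_\alpha(z_J)=h_\alpha(c)$. The function $e_B$ equals one on $B$. We need to show that it is small off $B$, with a certificate drawn from a small cone.

Choose a shape $J$, a seed $\alpha$, and indices $u_1,\dots,u_m$. Partition $X$ according to the words $z^{u_1},\dots,z^{u_m}$ and all the evaluations $(z_J)^u(\alpha_k)$. Let $\mathcal B$ be the convex cone generated by the indicators of the parts of all these partitions. The number of generators is at most
$$(\ell+1)^m\,2^{K(K+1)}M^m\,2^{mK^3}\,2^{KM(K+1)}=2^{O(K^3)}.$$
A nonnegative function that is constant on the parts of one such partition belongs to $\mathcal B$. Call a set $U\subset X$ *local* if membership in it depends on at most $m$ words. Then $1_U$ and $1-1_U$ belong to $\mathcal B$. Put
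$$\lambda=K^32^{-K},\qquad \gamma=(K+2)\lambda^K=2^{-K^2+O(K\log K)}\le1/2 .$$

**Proposition 5 (Estimates for fingerprints).** *Let $B=\{z\mid z_J=c\}$ be a dyadic box.*

*(i) If $U$ is local and disjoint from $B$, then $(\gamma-e_B)1_U\in\mathcal B$.*

*(ii) With $U_u=\{z\mid(z_J)^u\ne c^u\}$, both $1-e_B$ and $\sum_u1_{U_u}-(1-e_B)$ belong to $\mathcal B$.*

*In particular, $1_B\le e_B\le\max\{1_B,\gamma\}$.*

*Proof.* Write $y=z_J\oplus c$, and write $f\preceq g$ if $g-f\in\mathcal B$.

(i) By splitting $U$, we may assume that it is obtained by fixing at most $m$ words. Since $B$ is a product over words and misses $U$, some $y^u$ is a fixed nonzero word on $U$. Let $t^*$ be the first index $t$ with $y^u(\alpha_t)\ne0$, or $K+1$ if there is none. It depends only on the seed, and $\mathbb P(t^*=t)\le\lambda^t$.

Set $Y_t=1_U\,1\{h_{\alpha,1}(y)=\dots=h_{\alpha,t}(y)=0\}$, with $Y_0=1_U$. For every seed, $Y_t\preceq1_U$.

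Fix $\alpha_0,\dots,\alpha_{t-1}$ with $t^*<t$. For $z\in U$, the expression $h_{\alpha,t}(y)$ is a nonzero polynomial in $\alpha_t$ of degree at most $KM\le K^3$. Therefore $\lambda Y_{t-1}-\mathbb E_{\alpha_t}Y_t$ is nonnegative. It depends on $z$ only through the fixed words and the evaluations at $\alpha_0,\dots,\alpha_{t-1}$, so it belongs to $\mathcal B$.

Iterating gives $\mathbb E[Y_K\mid t^*=t]\preceq\lambda^{K-t}1_U$ for each possible value $t\le K$. Averaging over $t^*$ yields
$$e_B1_U\preceq\big((K+1)\lambda^K+\lambda^{K+1}\big)1_U\preceq\gamma1_U .$$

(ii) For each seed,
$$0\preceq1\{h_\alpha(y)\ne0\}\preceq\sum_u1\{y^u(\alpha_k)\ne0\text{ for some }k\}\preceq\sum_u1_{U_u}.$$
The first two comparisons involve only the evaluations. The third holds term by term, each term involving one word. Average over the seed.

The last assertion follows from (i), because the sets $U_u$ cover $X\setminus B$. ∎

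### 2.4 A bound on nonnegative rank

The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it. The next proof follows the entropy method of [4, 10]. We give it in full because we need the exact exponent without logarithmic losses.

**Proposition 6.** *For $b\in\{0,1\}^{m\times q}$, with columns indexed from zero, and $z\in Z=\{0,\dots,q-1\}^m$, let*
$$Q_b(z)=\Big(1-\sum_{i=1}^mb_{i,z_i}\Big)^2 .$$
*The matrix with entries $Q_b(z)+1/(2m)$ has nonnegative rank $\Omega(q^m)$.*

*Proof.* Let $b$ be uniformly random. Write a nonnegative factorization as
$$Q_b(z)+\frac1{2m}=\sum_{j=1}^rp^j(b)\,w_j(z),\qquad \mathbb Ep^j=1,\qquad W_j:=\max_zw_j(z)>0. \tag{2}$$
The entries are at most $m^2$. Hence $\sum_jw_j(z)\le m^2$ and $p^j\le m^2/W_j$.

For a set $I$ of positions of $b$, let $p^j_I$ be the conditional expectation of $p^j$ given the bits in $I$. Identify $z$ with the set of positions $\{(i,z_i)\}_{i=1}^m$, and put $\beta=2^{-m-2}m^{-2}$.

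Starting with $I=\emptyset$, replace $I$ by $I\cup z$ as long as some $z$ has $\mathbb E|p^j_{I\cup z}-p^j_I|>\beta$. By the chain rule and Pinsker's inequality, each step increases $\mathbb E[p^j_I\log p^j_I]$ by at least $\beta^2/2$. The process therefore stops, at a set $I_j$, after at most $k_j=2\beta^{-2}\log(m^2/W_j)$ steps. At most $k_j^m$ points $z$ satisfy $z\subset I_j$. Conditioning the stopping inequality on the bits in $z$ and using independence gives
$$\mathbb E|p^j_z-p^j_{I_j\cap z}|\le\beta\qquad\text{for all }z.$$

For a function $g$ on $\{0,1\}^m$, let $\Lambda(g)$ be the sum of its values at the $m$ unit vectors, minus $g(0)$. Then $|\Lambda(g)|\le2^m\mathbb E|g|$. Also $\Lambda(g)\ge0$ if $g$ is nonnegative and does not depend on some coordinate. Thus $\Lambda(p^j_z)\ge-2^m\beta$ when $z\not\subset I_j$, and $\Lambda(p^j_z)\ge-2^m$ always.

Condition (2) on the bits in $z$ and apply $\Lambda$. The left side becomes $-1+(m-1)/(2m)<-1/2$, so
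$$\frac12\le\frac14+2^m\sum_{j:\,z\subset I_j}w_j(z).$$
Sum over $z$ and use $t^me^{-t}\le m!$ to obtain
$$2^{-m-2}q^m\le\sum_jW_jk_j^m\le r\,(2\beta^{-2})^m\,m^2\,m!.\qquad∎$$

## 3 Formulations and their size

Each step of a binary search for $V(\delta)$ is an instance of the following problem.

**Problem 1.** *Fix $\eta,\delta\in[0,1]$ and $\varepsilon>0$. Given cdfs $F_0,G_0$ on $S$, distinguish the case $V(\delta)\le\eta$ from the case $V(\delta+\varepsilon)>\eta+\varepsilon$.*

Solving $O(\log(1/\varepsilon))$ instances gives a number between $V(\delta+\varepsilon)-\varepsilon$ and $V(\delta)+\varepsilon$. We allow a tolerance in both radii because $V$ can be discontinuous (Example 1).

**Problem 2.** *Find a matrix $A$ with as few rows as possible, and an affine map $a$, such that the system*
$$Av\le a(F_0,G_0) \tag{3}$$
*is feasible in the first case of Problem 1 and infeasible in the second.*

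We call any system with this feasibility property a *linear scheme of accuracy $\varepsilon$*, and its number of rows its *size*. Both $A$ and $a$ may depend arbitrarily on $\eta,\delta,\varepsilon$. The systems of [7] have the form (3). Some restriction on how the data enter is necessary, since otherwise the problem could be solved while the system is being written down.

We first construct the cone behind the upper bound. Let $s_j=(K-j)K$ for $0\le j\le K$. Let $\mathcal C$ be the convex cone generated by the functions
$$z\mapsto1_T(z)\,g(z)\prod_{i=1}^s1\{h_{\alpha^i}(z_J)=b^i\}. \tag{4}$$
Here $T$ is an intersection of $j$ labels, with $T=X$ if $j=0$, and $0\le s\le s_j$. The function $g$ is a generator of $\mathcal B$. The shape $J$, the seeds $\alpha^i$ and the values $b^i\in\mathbb F^K$ are arbitrary. A generator with more labels is thus allowed fewer fingerprints.

**Proposition 7 (Certificates of nonnegativity).** *The cone $\mathcal C$ has at most $N^\kappa2^{O(K^3)}$ generators. There is a number $E\le N^{-1}2^{O(K^3\log K)}$ such that*
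$$E\|w\|+\sum_Bw_B\,e_B^{K^2}\in\mathcal C\qquad\text{whenever }f_w\ge0 .$$

*Proof.* For a given $j$, the number of functions (4) is at most
$$(RL)^j\,2^{K(2K+1)s_j}\,2^{O(K^3)}=2^{(m/2)jK^3+2(K-j)K^3+O(K^3)}\le N^\kappa2^{O(K^3)}.$$
This proves the first claim.

Since $\mathcal C$ is closed, it suffices to test the second claim against a linear functional $\pi$ that is nonnegative on $\mathcal C$. Let $T$ be an intersection of $j$ labels and write $\pi_T(f)=\pi(1_Tf)$. The power $e_B^s$ is an average of products of the kind appearing in (4), with $e_B^0=1$. Hence $\pi_T(e_B^sg)\ge0$ for $g\in\mathcal B$ and $s\le s_j$. Applying Proposition 5(i) $s$ times gives
$$0\le\pi_T(e_B^s1_U)\le\gamma^s\pi_T(1)\qquad\text{if $U$ is local, }U\cap B=\emptyset,\ s\le s_j. \tag{5}$$

Suppose that $j<K$, and put
$$s=s_{j+1},\qquad \beta=\gamma^s\pi_T(1),\qquad P(B)=\pi_T(e_B^s)\ge0 .$$
Extend $P$ linearly to box combinations. We establish three estimates.

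*Lowering the precision.* Write $e_B^s-e_B^{s_j}=\sum_{t=s}^{s_j-1}e_B^t(1-e_B)$. By Proposition 5(ii) and (5), the value of $\pi_T$ on the $t$th term lies in $[0,M\gamma^t\pi_T(1)]$. Therefore
$$|\pi_T(e_B^{s_j})-P(B)|\le2M\beta. \tag{6}$$

*Halving a box.* Let $B^0,B^1$ be the halves of $B$ obtained by fixing one more bit, and let $U^0,U^1$ be the subsets of $X$ where that bit is $0$ or $1$. On $U^i$ we have $e_{B^i}=e_B$, since the same string is fingerprinted. Thus
$$e_{B^0}^s+e_{B^1}^s-e_B^s=e_{B^0}^s1_{U^1}+e_{B^1}^s1_{U^0},$$
and (5) gives
$$|P(B^0)+P(B^1)-P(B)|\le2\beta. \tag{7}$$

*Inserting a label.* Let $T'=\{z\mid\varphi_u(z^u)=t_u\text{ for all }u\}$ be a label containing $B$. Each set $U'_u=\{z\mid\varphi_u(z^u)\ne t_u\}$ is local and disjoint from $B$. The functions $1-1_{T'}$ and $\sum_u1_{U'_u}-(1-1_{T'})$ are nonnegative combinations of indicators of labels from the partition of $T'$. Their products with $1_Te_B^s$ lie in $\mathcal C$, because $s=s_{j+1}$. By (5),
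$$|P(B)-\pi_{T\cap T'}(e_B^s)|\le M\beta. \tag{8}$$

Define $E_K=1$ and $E_j=13m\ell L\,\gamma^{s_{j+1}}+R\theta E_{j+1}$. We prove by downward induction on $j$ that
$$\sum_Bw_B\,\pi_T(e_B^{s_j})\ge-E_j\|w\|\,\pi_T(1) \tag{9}$$
whenever $f_w\ge0$ and $T$ is an intersection of $j$ labels. For $j=K$ this holds because $s_K=0$.

Let $j<K$, normalize $\|w\|=1$, and take the cells $C$ of Proposition 3. Halving a cell either halves its intersection with a box $B$ or leaves that intersection inside one half. Fewer than $L$ halvings occur, so (6) and (7) give
$$\Big|\sum_Bw_B\pi_T(e_B^{s_j})-\sum_CP(w^C)\Big|\le(2M+2L)\beta. \tag{10}$$

Consider a univariate part $w^{C,i}$ with $i\ge1$. For a dyadic interval $I\subset C_i$, write $P_I=P(C\cap\{z_i\in I\})$. Build a nonnegative measure $\mu$ on $C_i$ with total mass $P(C)$ as follows. Divide the mass of each interval between its halves $I^0,I^1$ in proportion to $P_{I^0},P_{I^1}$, and equally if both vanish. By (7), the error $|\mu(I)-P_I|$ grows by at most $2\beta$ per level. Since $w^{C,i}$ represents a nonnegative function of $z_i$, its integral against $\mu$ is nonnegative. Therefore
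$$\sum_C\sum_{i\ge1}P(w^{C,i})\ge-2\ell\beta\sum_C\sum_{i\ge1}\|w^{C,i}\|\ge-8m\ell L\beta. \tag{11}$$

For the remainders, take distinct labels $T_C\supset C$ from Proposition 4. By (8) and the induction hypothesis,
$$P(w^{C,0})\ge-M\beta-\theta E_{j+1}\,\pi_{T\cap T_C}(1).$$
The numbers $\pi_{T\cap T'}(1)$ are nonnegative, and their sum over all labels $T'$ is $R\pi_T(1)$. Hence
$$\sum_CP(w^{C,0})\ge-LM\beta-R\theta E_{j+1}\pi_T(1). \tag{12}$$
Since $M\le m\ell$, combining (10)–(12) proves (9).

Take $j=0$ and $E=E_0$. Unrolling the recursion gives
$$E=13m\ell L\sum_{j=0}^{K-1}(R\theta)^j\gamma^{(K-j-1)K}+(R\theta)^K\le2^{-K^4+O(K^3\log K)}.\qquad∎$$

We now replace the kernel $1\{x\le z\}$, which maps measures to cdfs, by one adapted to $\mathcal C$. Let $\bar x=(N-1)\mathbf 1-x$ be the bitwise complement of $x$. Given a kernel $k$, write $k_\sigma(z)=\sum_x\sigma(x)k(x,z)$.

**Theorem 1 (Approximation of the distribution kernel).** *There are a function $k:X\times X\to\mathbb R$ and a number $\xi\le N^{-1}2^{O(K^3\log K)}$ such that:*

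*(i) $|k(x,z)-1\{x\le z\}|\le\xi$, $k(x,z)=k(\bar z,\bar x)$, and $k(x,\cdot)\in\mathcal C$ for all $x,z$;*

*(ii) if $\|\sigma\|_1\le2$ and $F_\sigma\le t$ on $X$, then $t+\xi-k_\sigma\in\mathcal C$.*

*Proof.* For $\omega\in\{1,\dots,\ell+1\}^m$, let $J_\omega$ consist of the first $\min\{\omega_i,\ell\}$ bits of each coordinate $i$. Let $o_\omega$ have a one in position $\omega_i$ of coordinate $i$ whenever $\omega_i\le\ell$, and zeros elsewhere. Let $\chi_\omega(z)$ indicate that $z$ has ones in all these positions.

Classify a pair $x,z$ by the first differing bit in each coordinate, with $\ell+1$ standing for equality. This gives
$$1\{x\le z\}=\sum_\omega\chi_\omega(\bar x)\chi_\omega(z)\,1\{(x\oplus z)_{J_\omega}=o_\omega\}.$$
Define
$$k(x,z)=\sum_\omega\chi_\omega(\bar x)\chi_\omega(z)\Big(\mathbb P_\alpha\big[h_\alpha((x\oplus z)_{J_\omega}\oplus o_\omega)=0\big]\Big)^{K^2}$$
and $\xi=4(\ell+1)^m(E+\gamma^{K^2})$. The symmetry follows from $\bar z\oplus\bar x=x\oplus z$.

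Fix $x$ and $\omega$ with $\chi_\omega(\bar x)=1$. Let $B=B(x,\omega)$ be the box $\{z\mid z_{J_\omega}=x_{J_\omega}\oplus o_\omega\}$. The set $U=\{\chi_\omega=0\}$ is local and disjoint from $B$. The corresponding terms of the two sums are $1_B$ and $e_B^{K^2}(1-1_U)\in\mathcal C$. By Proposition 5 they differ by at most $\gamma^{K^2}$, which proves (i).

For (ii), we may take $t=\max F_\sigma$, because $1\in\mathcal C$. The combination
$$w=t[X]-\sum_x\sigma(x)\sum_\omega\chi_\omega(\bar x)[B(x,\omega)]$$
has $f_w=t-F_\sigma\ge0$ and $\|w\|\le4(\ell+1)^m$. For every $\pi$ nonnegative on $\mathcal C$, Proposition 7 and (5) give
$$\pi(t-k_\sigma)\ge-\big(E\|w\|+2(\ell+1)^m\gamma^{K^2}\big)\pi(1)\ge-\xi\pi(1).\qquad∎$$

The symmetry of $k$ allows the same cone to enforce the distribution condition. Define
$$\mathcal P=\Big\{p\in\mathbb R^X\ \Big|\ \sum_xp(x)=1,\quad\sum_xp(x)g(\bar x)\ge0\ \text{ for every generator $g$ of }\mathcal C\Big\}.$$
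Its members may have negative entries.

**Corollary 1 (Distribution condition).** *The polyhedron $\mathcal P$ has $N^{\kappa+o(1)}$ constraints and contains all probability vectors. For each $p\in\mathcal P$ there is a probability vector $\mu$ with $\|k_p-F_\mu\|_\infty\le\xi$ on $X$.*

*Proof.* Only the last claim needs proof. If it fails, separation gives $\varrho$ with $\|\varrho\|_1=1$ and
$$\sum_z\varrho(z)k_p(z)>t+\xi,\qquad t:=\max_x\sum_z\varrho(z)1\{x\le z\}.$$
Put $\sigma(x)=\varrho(\bar x)$. Then $\max F_\sigma=t$, so $g=t+\xi-k_\sigma$ belongs to $\mathcal C$. By symmetry, $g(\bar x)=t+\xi-\sum_z\varrho(z)k(x,z)$. Thus $\sum_xp(x)g(\bar x)<0$, a contradiction. ∎

**Theorem 2 (Upper bound).** *For all $\eta,\delta\in[0,1]$ there is a linear scheme of accuracy $\varepsilon$ and size at most $\varepsilon^{-\kappa-o(1)}$ as $\varepsilon\to0$. Its matrix depends only on $m$ and $\varepsilon$.*

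*Proof.* Let $\Delta=3/(N-1)$. Choose the least admissible $K$ with $\Delta+3\xi\le\varepsilon$. Since $K^4-(K-1)^4=O(K^3)$, we have $N\le\varepsilon^{-1-o(1)}$. Identify $X$ with a grid in $[-1,2]^m$ through $y(z)=\Delta z-\mathbf 1$.

The functions $F_0(\cdot\pm\eta\mathbf 1)$ are cdfs of measures on $[-1,2]^m$. Rounding these measures up to the grid gives probability vectors $\mu^\pm$, linear in $F_0$, with $F_{\mu^\pm}(z)=F_0(y(z)\pm\eta\mathbf 1)$. Define $\nu^\pm$ from $G_0$ and $\delta$ in the same way. The scheme is
$$
\begin{gathered}
p\in\mathcal P,\\
\eta+\xi-k_{p-\mu^+}\in\mathcal C,\qquad \eta+\xi-k_{\mu^--p}\in\mathcal C,\\
\delta+\xi-k_{p-\nu^+}\in\mathcal C,\qquad \delta+\xi-k_{\nu^--p}\in\mathcal C.
\end{gathered} \tag{13}
$$

Let $r$ be the number of generators of $\mathcal C$. Each cone membership is expressed by $r$ nonnegative multipliers and an identity between functions in the span of $\mathcal C$. That identity requires at most $r$ equations. Thus (13) has the form (3) with $O(r)\le\varepsilon^{-\kappa-o(1)}$ rows.

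Suppose that a cdf $F$ has $\hat d(F,F_0)\le\eta$ and $\hat d(F,G_0)\le\delta$. Round its measure up to the grid to obtain $p$. By (1), both $F_{p-\mu^+}$ and $F_{\mu^--p}$ are at most $\eta$, and the analogous bounds hold for $\nu^\pm$ and $\delta$. Theorem 1(ii) shows that $p$ satisfies (13).

Conversely, let $p$ satisfy (13), and take $\mu$ from Corollary 1. The functions in $\mathcal C$ are nonnegative, so Theorem 1(i) gives, for all $z\in X$,
$$F_0(y(z)-\eta\mathbf 1)-\eta-3\xi\le F_\mu(z)\le F_0(y(z)+\eta\mathbf 1)+\eta+3\xi .$$
Let $H'$ be the cdf of $\mu$ placed on the grid. For $y\ge-\mathbf 1$, apply these inequalities at the largest grid point $y(z)\le y$. Since all the measures live on $[-1,2]^m$, we obtain $\hat d(H',F_0)\le\eta+\Delta+3\xi\le\eta+\varepsilon$. Likewise $\hat d(H',G_0)\le\delta+\varepsilon$. Proposition 1 now gives $V(\delta+\varepsilon)\le\eta+\varepsilon$. ∎

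**Remark 1.** A feasible point also describes the estimate: at the grid points in $[0,1)^m$, the linear expressions $k_p(z)$ are within $\varepsilon$ of the values of the cdf found in the proof. Deleting linearly dependent columns leaves no more variables than rows. With $k(x,z)=1\{x\le z\}$, $\mathcal C=\mathbb R_+^X$ and $N=\lceil3/\varepsilon\rceil+1$, the same proof gives a mesh scheme of size $O(\varepsilon^{-m})$.

**Theorem 3 (Lower bound).** *Let $\varepsilon$ be sufficiently small in terms of $m$, and let $2m^3\varepsilon\le\eta+\delta\le1/2$. Every linear scheme of accuracy $\varepsilon$ has size $\Omega(\varepsilon^{-\kappa})$.*

*Proof.* Let the scheme have $r$ rows. We use the instances and notation of Proposition 2, with $Z=\{0,\dots,q-1\}^m$ and $\top=(q,\dots,q)$.

*The bound $\varepsilon^{-2}$.* Take $q=\lfloor1/(5\varepsilon)\rfloor$. For probability measures $\mu',\nu'$ on $\Gamma$, put
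$$\mu=D[0]+(1-D)\mu',\qquad \nu=D[\top]+(1-D)\nu' .$$
The right side of (3) can be written as $A_1\mu'+A_2\nu'$ for fixed matrices $A_1,A_2$. By Proposition 2, the system is feasible if $\mu'=\nu'$. For each $z\in Z$, it is infeasible throughout the compact convex set
$$\mathcal I_z=\{(\mu',\nu')\mid F_{\mu'}(z)-F_{\nu'}(z)\ge5\varepsilon\}.$$

Separate the image of $\mathcal I_z$ from the closed cone $\operatorname{range}A+\mathbb R_+^r$ of feasible right sides. This gives $\phi$ in the row space of $A_1$ and a vector $\psi$ such that $\langle\phi,\mu'\rangle+\langle\psi,\nu'\rangle$ is positive on $\mathcal I_z$ and nonpositive when $\mu'=\nu'$. It follows that $\langle\phi,\mu'-\nu'\rangle>0$ on $\mathcal I_z$.

Let $x^+$ minimize $\phi$ on $\{x\le z\}$, and let $x^-$ maximize it on the complement. Then $\phi(x^+)>\phi(x^-)$. After adding a constant and rescaling, assume that $\phi(x^+)=1$ and $\phi(x^-)=0$. If $x,x'$ lie in the same one of these two sets, the pair
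$$\mu'=5\varepsilon[x^+]+(1-5\varepsilon)[x],\qquad \nu'=5\varepsilon[x^-]+(1-5\varepsilon)[x']$$
belongs to $\mathcal I_z$. Hence $\phi(x')-\phi(x)\le10\varepsilon$, and $\phi$ is uniformly within $10\varepsilon$ of $1\{\cdot\le z\}$.

As $z$ varies, these functions lie in one space of dimension at most $r+1$. By inclusion–exclusion, that space approximates the indicator of every point of $Z$ within $\varepsilon'=10\cdot2^m\varepsilon$. Choose $n=\lfloor(\varepsilon')^{-2}\rfloor\le q^2$ points of $Z$. We obtain an $n\times n$ matrix $H$ of rank at most $r+1$ that is entrywise within $\varepsilon'$ of the identity. The standard trace bound (see [1]) gives
$$r+1\ge\frac{(\operatorname{tr}H)^2}{\|H\|_F^2}\ge\frac{(n/2)^2}{5n}=\Omega(\varepsilon^{-2}).$$

*The bound $\varepsilon^{-m/2}$ for $m\ge3$.* Take $q=\lfloor(16m^5\varepsilon)^{-1/2}\rfloor$. Let $\Xi_0$ consist of the points of $Z$ with at most two nonzero coordinates, so $|\Xi_0|\le m^2q^2$. Put $\Xi=\Xi_0\cup\{\top\}$. Let $\nu$ place half its mass uniformly on $\Xi_0$ and half at $\top$.

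The function $Q_b$ of Proposition 6 is a sum of functions of at most two coordinates, and it takes values in $[0,m^2]$. Taking mixed differences shows that $Q_b=F_{\sigma_b}$ on $Z$, where $\sigma_b$ is supported on $\Xi_0$ and $|\sigma_b(x)|\le2m^2$. The total mass $\sigma_b(\Xi_0)$ is a value of $Q_b$ and hence nonnegative. Define
$$\mu_b=\nu+D\big([0]-[\top]\big)-4m\varepsilon\big(\sigma_b-\sigma_b(\Xi_0)[\top]\big).$$
This is a probability measure on $\Xi$, because $8m^3\varepsilon\le1/(2m^2q^2)$ and $D\le1/2$. Every nonzero value of $F_{\mu_b}-F_\nu$ has the form $D-4m\varepsilon Q_b(z)$, and so lies in $[-D,D]$.

Consider the polyhedron of pairs $(\mu,v)$ such that $\mu$ is a probability vector on $\Xi$ and $Av\le a(F_\mu,G_0)$. By Proposition 2(i), it contains a point $(\mu_b,v_b)$ for every $b$. By Proposition 2(ii), for each $z\in Z$ the affine function $D+2\varepsilon-F_\mu(z)+F_\nu(z)$ is nonnegative on it.

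As in [18], Farkas' lemma expresses this function, on the polyhedron, as a nonnegative combination of the constant one and the $r+|\Xi|$ inequality slacks. Its value at $(\mu_b,v_b)$ is $4m\varepsilon\,(Q_b(z)+1/(2m))$. Proposition 6 therefore gives $r+|\Xi|+1=\Omega(q^m)$. Since $|\Xi|=O(q^2)$ and $m\ge3$, we conclude that $r=\Omega(\varepsilon^{-m/2})$. ∎

The second part of the proof keeps $G_0$ fixed and uses few support points. It therefore also applies when the scenarios are prescribed. In that case fingerprints are unnecessary, and the upper bound can be made exact. For a finite set $\Xi\subset S$, let
$$\mathcal A_\delta=\{\mu\mid\mu\text{ is a probability vector on }\Xi,\ \hat d(F_\mu,G_0)\le\delta\}.$$

**Theorem 4 (Prescribed scenarios).** *Suppose that $|\Xi|\le n$ and that $G_0$ is supported on at most $n$ points. Then $\mathcal A_\delta$ is the projection of a system of $O(n^{m/2})$ linear inequalities if $m\ge3$, and of $O(n\log n)$ inequalities if $m=2$.*

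*Conversely, let $m\ge3$, $\delta\in(0,1/2]$, and $n$ be sufficiently large. There are such $\Xi$ and $G_0$ for which every system whose projection lies between $\mathcal A_\delta$ and $\mathcal A_{\delta+1/n}$ has $\Omega(n^{m/2})$ inequalities.*

*Proof.* The lower bound is the second part of the preceding proof, with $\eta=0$ and $\varepsilon=1/n$.

For the upper bound, (1) shows that $\hat d(F_\mu,G_0)\le\delta$ consists of two conditions of the form
$$\sum_kw_k1\{x^k\le z\}\le\delta\qquad\text{for all }z\in\mathbb R^m. \tag{14}$$
Each has at most $2n$ fixed points $x^k$, with weights $w_k$ affine in $\mu$. We turn Chan's recursion [3] into inequalities, following the general principle of [12].

For a cell $C=\prod_i[l_i,r_i)$, say that $k$ cuts coordinate $i$ if $l_i<x^k_i<r_i$. Call $k$ *active* if it cuts at least two coordinates. Build a tree with root $\mathbb R^m$, cycling through the axes by depth and stopping at cells with no active index.

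At a node with axis $s$, let $\operatorname{rk}(i)=(i-s)\bmod m$. For each $k$ and each pair $\{i,j\}$ of coordinates that it cuts, assign the weight $2^{(\operatorname{rk}(i)+\operatorname{rk}(j))/m}$. Let $\Phi(C)$ be the total weight, which is at least the number of active indices. Split $C$ along axis $s$ at the weighted median of $x^k_s$ over the pairs that involve $s$. If there are no such pairs, give $C$ a single child equal to itself.

On passing to a child, the weights of pairs not involving $s$ are multiplied by $2^{-2/m}$. The other weights are multiplied by $2^{1-2/m}$, but at most half of their total survives. Thus $\Phi$ is multiplied by at most $2^{-2/m}$. The root has $\Phi_0=O(n)$, and internal nodes have $\Phi\ge1$. Consequently
$$\sum_{C\text{ internal}}\Phi(C)\le\Phi_0\sum_{0\le t\le(m/2)\log_2\Phi_0}2^{t(1-2/m)}, \tag{15}$$
which is $O(n^{m/2})$ for $m\ge3$ and $O(n\log n)$ for $m=2$.

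For each node $C$ and coordinate $i$, introduce an unknown right-continuous step function $u_{C,i}$ on $C_i$, with jumps allowed only at the values $x_i^k$ of active indices. Set these functions to zero at the root.

On a child $C'$ of $C$, the terms of (14) that have just become inactive each depend on at most one coordinate. Their sum can therefore be written as $\sum_ig_{C',i}(z_i)$, linearly in $w$. Impose
$$u_{C',i}\ge u_{C,i}+g_{C',i}\ \text{ on }C'_i,\qquad\text{and}\qquad\sum_iu_{C,i}\le\delta\ \text{ at each leaf }C.$$
An internal node and its leaf children account for $O(\Phi(C))$ distinct inequalities, so (15) bounds the size.

Adding these inequalities along the path to the leaf containing $z$ gives (14). Conversely, assume (14), and choose each $u_{C',i}$ as small as possible, starting from the root. We claim that at every node
$$\sum_iu_{C,i}(z_i)+\sum_{k\text{ active in }C}w_k1\{x^k\le z\}\le\delta\qquad\text{on }C.$$
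At the root this is (14). At a child, the second sum is constant on each product of steps. The maximum of a sum of univariate functions over that product is the sum of their maxima, so the claim passes from parent to child. At the leaves it is the remaining constraint. ∎

## 4 Examples

The first example shows the effect of the distribution condition. The second applies Theorem 4 to distributionally robust optimization.

**Example 1 (Two pairs of atoms).** Let $m=2$ and $h=1/12$, and move the origin to the center of $S$. Let $F_0$ have equal masses at $(-h,h)$ and $(h,-h)$. Let $G_0$ have equal masses at $(0,0)$ and $(2h,2h)$. Then $F_0\le G_0(\cdot+h\mathbf 1)$ and $G_0\le F_0(\cdot+h\mathbf 1)$, so $\hat d(F_0,G_0)\le h$.

Suppose that a cdf $H$ is within $t<h$ of both. By (1),
$$H(0,0)\le t,\qquad H(t,t)\ge\tfrac12-t,\qquad \tfrac12-t\le H(0,\infty)\le H(t,\infty)\le\tfrac12+t,$$
and the last chain also holds with the coordinates exchanged. Each strip $\{0<y_i\le t\}$ therefore has mass at most $2t$. This gives $\frac12-t\le H(t,t)\le5t$, contradicting $t<1/12$.

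Hence $V(\delta)=h$ for $\delta<h$, and $V(h)=0$. In contrast, for $\delta\le h$ the nondecreasing upper semicontinuous function
$$\max\{F_0(\cdot-(h-\delta)\mathbf 1),\ G_0(\cdot-\delta\mathbf 1)\}$$
is within $h-\delta$ of $F_0$ and within $\delta$ of $G_0$. Omitting the distribution condition can thus lower the optimal value by an arbitrarily large factor.

**Example 2 (Worst-case expectations).** Given losses $c(x)$ on $n$ scenarios and an empirical cdf $G_0$ based on $n$ observations, consider
$$\max_{\mu\in\mathcal A_\delta}\sum_xc(x)\mu(x).$$
Imposing (1) on the grid of coordinate values takes order $n^m$ inequalities. Theorem 4 gives the same optimal value with $O(n\log n)$ inequalities in two dimensions, $O(n^{3/2})$ in three, and $O(n^2)$ in four. Further linear information about $\mu$ can be appended directly. The construction also covers Kolmogorov balls and lower-orthant dominance constraints, since they have the form (14).

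These results concern the size of formulations rather than running time. The systems of Theorem 4 are explicit. In Theorem 2, the labels come from a probabilistic argument, and our bound on the $o(1)$ term is $O\big(\log\log(1/\varepsilon)/\log^{1/4}(1/\varepsilon)\big)$. That theorem identifies the exponent, but it does not show an advantage at the mesh sizes used in [7].

## References

1. N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.* 18 (2009).
2. G. Braun, S. Fiorini, S. Pokutta and D. Steurer, Approximation limits of linear programs (beyond hierarchies), *Math. Oper. Res.* 40 (2015).
3. T. M. Chan, Klee's measure problem made easy, *Proc. FOCS*, 2013.
4. S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer, Approximate constraint satisfaction requires large LP relaxations, *J. ACM* 63 (2016).
5. T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006 (for the entropy facts used in Proposition 6).
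6. G. Cormode and S. Muthukrishnan, An improved data stream summary: the count-min sketch and its applications, *J. Algorithms* 55 (2005).
7. J. Deride, J. O. Royset and F. Urrea, A variational approach to a cumulative distribution function estimation problem under stochastic ambiguity, arXiv:2309.00070.
8. P. M. Jacobs, F. Namjoo and J. M. Phillips, Efficient and stable multi-dimensional Kolmogorov–Smirnov distance, arXiv:2504.11299.
9. Y. T. Kalai, R. Raz and R. D. Rothblum, How to delegate computations: the power of no-signaling proofs, *Proc. STOC*, 2014.
10. J. R. Lee, P. Raghavendra and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, *Proc. STOC*, 2015; arXiv:1411.6317.
11. F. Luo and S. Mehrotra, Distributionally robust optimization with decision dependent ambiguity sets, arXiv:1806.09215.
12. R. K. Martin, R. L. Rardin and B. A. Campbell, Polyhedral characterization of discrete dynamic programming, *Oper. Res.* 38 (1990).
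13. N. Megow, C. Stein and J. Verschae, Distributionally robust search: the power of information and the limits of moments, arXiv:2611.04559.
14. M. H. Overmars and C.-K. Yap, New upper bounds in Klee's measure problem, *SIAM J. Comput.* 20 (1991).
15. M. S. Pinsker, On the complexity of a concentrator, *Proc. 7th International Teletraffic Congress*, 1973.
16. J. O. Royset and R. J-B Wets, Variational theory for optimization under stochastic ambiguity, *SIAM J. Optim.* 27 (2017).
17. H. D. Sherali and W. P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.* 3 (1990).
18. M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.* 43 (1991).
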